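# Decoys in the Disagreement Graph: Sharp Collusion Thresholds for Eigenvector Centrality

Claude

*Autonomous unpublished manuscript*

## Abstract

Disagreement Graph Networks (Zhu, 2026) score annotators by their eigenvector centrality in the graph of pairwise disagreement rates. The score is motivated by correlated annotators but has been analysed only for independent ones. We ask what centrality adds to plain disagreement strength when dependence is arbitrary. It adds little, and what it adds can be exploited. The two scores always have Pearson correlation at least $2\sqrt2/3$. Yet a coalition holding a fraction $\beta$ of the pool can capture a $\sqrt\beta$ share of the centrality, so **the centrality ranking has breakdown point exactly $1/4$**, against $1/2$ for strength. Below $1/4$ we find the optimal error guarantee for the top-ranked annotator. Above $1/4$ we find that annotator's exact worst-case error against a perfect majority, which is $(4\beta-1)^2$ for binary labels. Finally, the aggregator DGN-S, with centrality coefficient $\nu$ and temperature $\gamma$, always follows a unanimous majority **if and only if $\nu\gamma\le2(1-e^{-\gamma})$**. Its default setting passes this test, while its centrality-only and adaptive-temperature variants fail. All the constants are sharp.

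## 1. Introduction

Crowdsourcing platforms must often decide whom to trust without knowing any true labels. A simple score is an annotator's *strength*: their total disagreement with everyone else. Zhu (2026) adds a global score, the dominant eigenvector of the disagreement matrix, and proves that it increases with error rate under independent uniform noise. The aggregator DGN-S mixes the two scores into voting weights.

That paper argues informally that centrality resists clusters of correlated low-quality workers. Its ablations, however, find centrality and strength almost indistinguishable. This raises a question: *when annotators can be arbitrarily dependent, how far can centrality depart from strength, and who benefits from the departure?*

The mechanism behind our answer is simple. Centrality measures disagreement with a weighted panel, and the panel's weights are the centralities themselves. The least trusted annotators therefore have the most say in who is trusted. A coalition can make most of its members look unreliable, and their enlarged influence then vouches for an accomplice. We call these members *decoys*.

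**Scope of claims.** Our upper bounds hold for every finite, fully observed annotation matrix and use no noise model. Matching constructions show that they cannot be improved. The results concern worst cases and are consistent with Zhu's theorem for independent annotators.

Our contributions are:

1. **Ranking** (§5.1–5.2): a square-root law for the centrality of a coalition, the breakdown point $1/4$, and sharp error bounds on both sides of it (Theorems 2 and 3).
2. **Aggregation** (§5.3): the exact set of parameters for which DGN-S never overrules a unanimous majority (Theorem 4).
3. **Comparison of the scores** (§5.4): the optimal universal bound on the correlation of centrality with strength (Theorem 5).

## 2. Related Work

**Spectral and graph scores.** Lamprianou (2025) uses strength in rater networks as a diagnostic, and Zhu (2026) introduces the centrality score and aggregator studied here. Parisi et al. (2014) rank classifiers by a leading eigenvector of their covariance matrix. They prove robustness to a small cartel whose members err independently around a common target. We study a different matrix and optimise over all coalition strategies.

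**Adversarial crowdsourcing.** Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) design estimators that tolerate arbitrary adversaries when honest workers follow the one-coin model. The former allow almost half of the pool to be adversarial. These guarantees concern purpose-built algorithms and do not cover centrality or DGN-S.

**Robust medians.** The annotator of least strength is the medoid of the pool. That a majority at one point fixes the median is classical (Witzgall, 1964). Minsker (2015, Lemma 2.1) obtains the error factor $2(1-\beta)/(1-2\beta)$ for geometric medians in Banach spaces. Our baseline for strength, Theorem 2(a), is the medoid analogue with the same constant.

**Perron vectors of distance matrices.** The closest mathematical work is Steinerberger (2022), who shows that the Perron vector of a distance matrix is nearly constant. Our Lemma 1 follows quickly from an inequality in his proof, and our decoys are modelled on the star geometry that makes that inequality tight. He does not study contamination, rankings or voting. Li et al. (2015) study the correlation of degree with eigenvector centrality in random and empirical networks. Theorem 5 is a worst-case bound, and its last step is the classical Kantorovich inequality.

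## 3. Problem Formulation

**Setup.** Each of $M$ annotators gives one of $K\ge2$ labels to each of $n$ items. Put $c=K/(K-1)$. Let $f_i$ be the fraction of items that annotator $i$ gets wrong, and $\omega_{ij}$ the fraction on which $i$ and $j$ differ. The matrix $\Omega=(\omega_{ij})$ satisfies the triangle inequality.

Assume $\Omega\ne0$. Its positive entries then form a connected graph, so its largest eigenvalue $\lambda$ is simple and has a positive eigenvector. The *strength* $s$ and *centrality* $C$ are defined by
$$s=\Omega\mathbf 1,\qquad \Omega C=\lambda C,\qquad \textstyle\sum_iC_i=1 .$$
Low scores indicate reliability. We write $r=\Omega C$ and $C(S)=\sum_{i\in S}C_i$. The Rayleigh quotient of $\mathbf 1$ gives $\lambda\ge\bar s$, the mean strength.

**Aggregator.** Let $\hat s$ and $\hat C$ be the min-max rescalings of $s$ and $C$ to $[0,1]$, with constant vectors sent to $0$. For $\nu\in[0,1]$ and $\gamma>0$, DGN-S takes a plurality vote with weights
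$$w_i=e^{-\gamma D_i},\qquad D_i=(1-\nu)\hat s_i+\nu\hat C_i .$$

**Annotator model.** Let $0<\beta<1/2$. A *$\beta$-pool* consists of an honest set $H$ and a coalition $B$ with $|B|\le\beta M$. We put $f=\max_{j\in H}f_j$. There is no other restriction on the labels.

**Goal.** A score *prefers* annotator $x$ if its value at $x$ is at most its value at every honest annotator. The top-ranked annotator is always preferred. We seek the largest error rate of a preferred annotator. The *breakdown point* is the supremum of those $\beta$ for which this error must tend to $0$ with $f$.

## 4. The Decoy Attack

**Worked example.** Take three binary items and seven annotators, four of them perfect. The other three all give the wrong answer on item 1. One of these, the *ringleader*, makes no further mistake. The two decoys each make one private mistake, on items 2 and 3 respectively.

| | Honest (4) | Ringleader (1) | Decoys (2) |
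|---|---|---|---|
| Error rate | 0 | 1/3 | 2/3 |
| Strength, times 3 | **5** | 6 | 11 |
| Centrality, rescaled | 1 | **0.969** | 1.632 |

Strength orders the pool correctly. Centrality puts the ringleader ahead of a perfect majority.

**Definition 1 (Decoy pool).** Fix rational $\varepsilon\in(0,1)$, $\varphi\in[0,1)$ and $\tau\in(0,1/c)$. The coalition consists of a ringleader $x$ and $\lfloor\beta M\rfloor-1$ decoys.

- On a fraction $\varepsilon$ of the items, the whole coalition gives one common wrong label. Each honest annotator independently gives that label with probability $\varphi$ and is otherwise correct.
- On the other items, $x$ and the honest annotators are correct. Each decoy independently errs with probability $\tau$, choosing a uniform wrong label.

Listing the label patterns with suitable multiplicities realises these probabilities exactly in a finite matrix. Then $f_x=\varepsilon$ and $f=\varepsilon\varphi$.

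## 5. Theoretical Analysis

**Scope of the theory.** Every statement holds for each fixed $K\ge2$. Sharpness refers to suprema or infima over $M$ and $n$. Complete proofs are in Appendix A.

### 5.1. Coalitions Below One Quarter

**Lemma 1 (Square-Root Law).** *Every $\beta$-pool satisfies $C(B)\le\sqrt\beta$, and this bound is sharp.*

Write $\Psi(p)=2(1-p)/(1-2p)$ for $0\le p<1/2$.

**Theorem 2 (Optimal Error Amplification).** *Consider a $\beta$-pool.*

*(a) If strength prefers $x$, then $f_x\le\Psi(\beta)f$.*

*(b) If $\beta<1/4$ and centrality prefers $x$, then $f_x\le\Psi(\sqrt\beta)f$.*

*Both constants are optimal, even when $x$ is the unique top-ranked annotator. For $\beta\ge1/4$, no finite constant works for centrality.*

*Proof sketch.* Each score is a weighted average of disagreements. An itemwise inequality bounds $f_x$ by $\Psi(p)f$ whenever the coalition has weight $p<1/2$. Strength gives $p\le\beta$, and centrality gives $p\le\sqrt\beta$. Decoy pools approach equality in both steps at once.

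### 5.2. Coalitions Above One Quarter

**Theorem 3 (Exact Worst-Case Error).** *Over all $\beta$-pools with $f=0$, the supremum of the error rate of an annotator preferred by centrality is*
$$\mathcal E_K(\beta)=\frac{(4\beta-1)_+^2}{(4\beta-1)_+^2+4c\beta(1-2\beta)} .$$
*In particular, $\mathcal E_2(\beta)=(4\beta-1)_+^2$. For $\beta>1/4$, the supremum is approached by pools in which that annotator is the unique top-ranked one.*

*Proof sketch.* To promote an imperfect annotator, the coalition needs at least half of the centrality. The eigenvector equation turns this into a required amount of disagreement across items. Items on which the promoted annotator errs fall short of the requirement, and the other items can make up only a bounded deficit.

**Remark 1.** By Theorem 2(a), strength prefers only perfect annotators in all these pools. The attacks rest on strict inequalities, so they survive a sufficiently small amount of independent honest noise. With $\nu=1$ and $\gamma$ large enough for the given pool, DGN-S copies the ringleader and inherits its error.

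### 5.3. The Critical Temperature of DGN-S

Call $(\nu,\gamma)$ *majority-safe* if, whenever more than half of the annotators submit the same label vector, DGN-S outputs that vector. Majority vote has this property. It is not obvious for DGN-S, whose default weights vary by a factor of up to $e^3\approx20$ and depend on a score that a minority can manipulate.

**Theorem 4 (Critical Temperature).** *The pair $(\nu,\gamma)$ is majority-safe if and only if*
$$\nu\gamma\le2(1-e^{-\gamma}).\tag{1}$$
*If (1) fails, then for every $\delta>0$ there is a pool in which a strict majority is perfect and DGN-S mislabels more than a fraction $1-\delta$ of the items. The same failure occurs for the adaptive rule $\gamma=1/\mathrm{std}(D)$ whenever $\nu>0$.*

*Proof sketch.* Split the pool into a unanimous half and the rest. The rest has mean rescaled centrality at least twice that of the unanimous half. When this is nearly tight, strength and centrality are close enough to bound the mixed weights by a chord of the exponential. For necessity, we perturb two opposed blocs by a single decoy.

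### 5.4. Centrality Is Always Close to Strength

**Theorem 5 (Universal Correlation).** *If $s$ is not constant, then $C$ is not constant and their Pearson correlation is at least $2\sqrt2/3\approx0.943$. This constant is optimal already for $M=10$.*

*Proof sketch.* Centred strength is the image of centred centrality under a positive definite matrix. A trace identity shows that this matrix has condition number at most $2$.

**Remark 2.** Strength therefore explains at least $8/9$ of the variance of centrality, however the annotators depend on one another. The small remainder is enough to halve the breakdown point.

## 6. Numerical Consequences

The tables evaluate our formulas. We report no experiments.

*Table 1. Worst-case error of the top-ranked annotator when all honest annotators are perfect.*

| $\beta$ | 0.25 | 0.30 | 0.35 | 0.40 | 0.45 |
|---|---|---|---|---|---|
| Strength | 0 | 0 | 0 | 0 | 0 |
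| Centrality, $K=2$ | 0 | 4.0% | 16.0% | 36.0% | 64.0% |
| Centrality, $K=8$ | 0 | 6.8% | 25.0% | 49.6% | 75.7% |

Zhu's clustered-spammer benchmark has $K=8$ and $\beta=0.4$. In a large pool with these parameters, a strategic coalition can give first place to an annotator who is wrong almost half the time.

*Table 2. Largest majority-safe temperature.*

| $\nu$ | 0 | 0.3 | 0.5 (default) | 0.7 | 1 |
|---|---|---|---|---|---|
| Critical $\gamma$ | $\infty$ | 6.66 | 3.92 | 2.66 | 1.59 |
| Safe at the default $\gamma=3$ | yes | yes | yes | no | no |

These five mixtures differ by at most 0.1 percentage points of accuracy in Zhu's ablation, but only three of them are majority-safe.

## 7. Discussion and Limitations

For auditing workers who may collude, strength has the better worst-case guarantee at every $\beta$. For aggregation, Theorem 4 gives the default DGN-S a guarantee under arbitrary dependence, and it gives a reason to cap an adaptive temperature.

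**Limitations.** *(i)* We assume complete annotation. The ranking proofs apply equally to population disagreement matrices, but sparse estimates of those matrices can violate the triangle inequality. *(ii)* Theorem 2 gives the best constant over all $f$, and Theorem 3 treats $f=0$. We do not determine the exact worst case at each fixed $f>0$. *(iii)* The attack in Theorem 4 uses a coalition close to one half, and we do not determine the smallest successful coalition at each unsafe temperature. Its strengths are nearly equal, so Zhu's optional fallback to majority vote would stop this particular attack.

## 8. Conclusion

On a disagreement graph, eigenvector centrality stays close to strength, but it gives extra influence to the annotators it trusts least. A coalition of fraction $\beta$ can thereby act like one of fraction $\sqrt\beta$. The ranking breaks down at one quarter, and DGN-S always respects a unanimous majority exactly when $\nu\gamma\le2(1-e^{-\gamma})$.

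## Impact Statement

The attacks described here could be used to manipulate worker rankings. The same analysis identifies scores and parameter settings that resist them.

## A. Complete Proofs

### A.1. Proofs of Lemma 1 and Theorem 2

**Roadmap.** Steps 1 and 2 prove the upper bounds. Step 3 analyses decoy pools, and Step 4 deduces sharpness.

**Step 1: The square-root law.** Following Steinerberger (2022), the triangle inequality through any annotator $o$ gives
$$\lambda\|C\|_2^2=\sum_{i,j}C_iC_j\omega_{ij}\le2r_o=2\lambda C_o .$$
We may assume $B\neq\emptyset$. Put $b=|B|/M$, $p=C(B)$ and $q=1-p$. Average the inequality over $o\in H$, and apply Cauchy–Schwarz on $B$ and on $H$:
$$\frac{p^2}{b}+\frac{q^2}{1-b}\le M\|C\|_2^2\le\frac{2q}{1-b}.$$
Since $2q-q^2=1-p^2$, this gives $p^2\le b\le\beta$.

**Step 2: Error of a preferred annotator.** Let $\pi$ be any probability vector with $p=\pi(B)<1/2$, and put $q=1-p$. Suppose $(\Omega\pi)_x\le(\Omega\pi)_j$ for all $j\in H$. Draw $J,J'$ independently from $\pi$ conditioned on $H$. Averaging the hypothesis over $J$ gives
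$$q\,\mathbb E\omega_{xJ}+\sum_{k\in B}\pi_k\omega_{xk}\le q\,\mathbb E\omega_{JJ'}+\sum_{k\in B}\pi_k\mathbb E\omega_{Jk}.$$
Use $\omega_{Jk}\le\omega_{xJ}+\omega_{xk}$, and put $\psi=(q-p)/(2q)=1/\Psi(p)$. We obtain
$$\mathbb E\omega_{JJ'}-2\psi\,\mathbb E\omega_{xJ}\ge0.\tag{2}$$

Fix an item. Let $y$ be the probability that $J$ is correct, and $z$ the probability that $J$ agrees with $x$. If $x$ is correct, then $z=y$, and $J,J'$ disagree with probability at most $2(1-y)$. The item's term in (2) is then at most $2(1-\psi)(1-y)$. If $x$ is wrong, its term is at most
$$1-y^2-z^2-2\psi(1-z)=2(1-\psi)(1-y-\psi)-(y-1+\psi)^2-(z-\psi)^2 .$$
Averaging over items gives $0\le2(1-\psi)(\mathbb Ef_J-\psi f_x)$. Hence $f_x\le\Psi(p)f$.

The function $\Psi$ is increasing. Taking $\pi=\mathbf 1/M$ proves (a). Taking $\pi=C$ and using Step 1 proves (b).

**Step 3: Decoy pools.** For distinct honest annotators $h,h'$ and distinct decoys $d,d'$, Definition 1 gives
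$$\omega_{hx}=\varepsilon(1-\varphi),\qquad \omega_{xd}=(1-\varepsilon)\tau,\qquad \omega_{hd}=\omega_{hx}+\omega_{xd},$$
$$\omega_{hh'}=2\varphi\,\omega_{hx},\qquad \omega_{dd'}=(2-c\tau)\,\omega_{xd}.$$
Let $\pi$ be $\mathbf 1/M$ or $C$. By symmetry, $\pi$ is constant on $H$ and constant on the decoys. With $p=\pi(B)$ and $q=1-p$,
$$(\Omega\pi)_h-(\Omega\pi)_x=\omega_{hx}\,[\,2\varphi(q-\pi_h)-(q-p)\,],$$
$$(\Omega\pi)_d-(\Omega\pi)_x=\omega_{xd}\,[\,q+\pi_x-\pi_d+(1-c\tau)(p-\pi_x-\pi_d)\,].$$

Let $M\to\infty$ with the other parameters fixed. Then $\lambda\ge\bar s$ grows linearly in $M$, while $\lambda C_i=r_i\le1$. So every entry of $\pi$ is $O(1/M)$. Also $q\ge1-\sqrt\beta$, so the second difference is eventually positive. Thus, if $p\to p_\infty$, the ringleader is eventually the unique top-ranked annotator provided
$$2\varphi(1-p_\infty)>1-2p_\infty.\tag{3}$$

For strength, $p_\infty=\beta$. For centrality, $C_dr_h=C_hr_d$ gives
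$$|H|\,(p-C_x)\,r_h=(|B|-1)\,q\,r_d .$$
Here $r_h=q\omega_{hh'}+p\omega_{hd}+O(1/M)$ and $r_d=q\omega_{hd}+p\omega_{dd'}+O(1/M)$. Every limit point $u$ of the bounded sequence $p/q$ therefore solves
$$(1-\beta)\,u\,(\omega_{hh'}+\omega_{hd}u)=\beta\,(\omega_{hd}+\omega_{dd'}u).\tag{4}$$
This quadratic has one positive and one negative root. So $p_\infty=u/(1+u)$, where $u$ is the positive root.

**Step 4: Sharpness.** Fix $\varphi>0$. Let $\varepsilon\to0$ and then $\tau\to0$. After division by $\omega_{hd}$, equation (4) tends to $(1-\beta)u^2=\beta(1+2u)$, that is, $u^2=\beta(1+u)^2$. Hence $p_\infty\to\sqrt\beta$, and Lemma 1 is sharp.

Recall that $f_x/f=1/\varphi$. For $\beta<1/4$, condition (3) can be met for centrality with any $\varphi>1/\Psi(\sqrt\beta)$. For $\beta\ge1/4$, it can be met with any $\varphi>0$. For strength, it holds with any $\varphi>1/\Psi(\beta)$. This proves the remaining claims. □

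### A.2. Proof of Theorem 3

**Roadmap.** We construct an itemwise quantity of mean zero. We bound it separately where the preferred annotator is wrong and where it is right, and then match the result with a decoy pool.

**Step 1: A balance identity.** Let $f=0$, and suppose centrality prefers $x$ with $\varepsilon=f_x>0$. All honest annotators have the same centrality $C_h$. Put
$$q=C(H),\qquad \kappa=\frac{1-\beta}{\beta}>1,\qquad R=\frac{\|C\|_2^2}{C_h}.$$
Cauchy–Schwarz on $B$, together with $|H|/|B|\ge\kappa$, gives
$$R\ge F(q),\qquad\text{where } F(y)=y+\kappa(1-y)^2/y .$$
Since $F'(y)=1+\kappa-\kappa/y^2$, the function $F$ decreases on $(0,1/2]$. Also $F(1/2)=1/(2\beta)$.

On item $k$, give each label the total centrality of the annotators who choose it. Let $y_k$ be the mass of the true label, $z_k$ the mass of $x$'s label, and $Q_k$ the sum of the squared masses. The item averages of $1-y_k$, $1-z_k$ and $1-Q_k$ are respectively $r_h$, $r_x$ and $C^\top\Omega C=Rr_h$. Therefore
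$$T_k=1-Q_k-R(1-y_k)$$
has mean zero.

**Step 2: Items where $x$ is wrong.** Let $y$ and $z$ be the averages of $y_k$ and $z_k$ over these items. On the other items $y_k=z_k$, so $r_x\le r_h$ forces $z\ge y$. Also $y+z\le1$ and $y\ge q$. Thus $q\le y\le1/2$, and
$$R\ge F(y)\ge1/(2\beta).$$
Here $Q_k\ge y_k^2+z_k^2$. By Jensen's inequality, the average of $T_k$ over these items is at most
$$1-2y^2-F(y)(1-y)=-\frac{(1-2y)^2}{y}-(\kappa-1)\frac{(1-y)^3}{y}\le-\frac{\kappa-1}{4}=-\frac{1-2\beta}{4\beta}.$$

**Step 3: Items where $x$ is right.** Put $v=1-y_k$. Cauchy–Schwarz over the wrong labels gives $Q_k\ge(1-v)^2+v^2/(K-1)$. Hence
$$T_k\le\Big(2-\frac1{2\beta}\Big)v-cv^2\le\frac{(4\beta-1)_+^2}{16c\beta^2}.$$
Since $T_k$ has mean zero, the two bounds give
$$4c\beta(1-2\beta)\,\varepsilon\le(1-\varepsilon)(4\beta-1)_+^2 .$$
This is $\varepsilon\le\mathcal E_K(\beta)$.

**Step 4: Sharpness.** Let $\beta>1/4$, and take a decoy pool with $\varphi=0$. Condition (3) says that the positive root of (4) exceeds $1$. This is equivalent to $(1-2\beta)\omega_{hd}<\beta\omega_{dd'}$, or
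$$(1-2\beta)\,\varepsilon<(1-\varepsilon)\big[(4\beta-1)\tau-c\beta\tau^2\big].$$
The bracket has maximum $(4\beta-1)^2/(4c\beta)$, attained at $\tau=(4\beta-1)/(2c\beta)\in(0,1/c)$. For every rational $\varepsilon\in(0,\mathcal E_K(\beta))$, a nearby rational $\tau$ therefore satisfies the inequality. □

### A.3. Proof of Theorem 5

**Roadmap.** We relate the centred scores by a well-conditioned matrix. We then analyse a two-bloc example, which is also used for Theorem 4.

**Step 1: The bound.** Put $P=I-\mathbf 1\mathbf 1^\top/M$ and $G=-P\Omega P$. Let $a_{k\ell}$ be the indicator vector of the annotators who give label $\ell$ to item $k$. Then
$$\Omega=\mathbf 1\mathbf 1^\top-\frac1n\sum_{k,\ell}a_{k\ell}a_{k\ell}^\top ,$$
so $G$ is positive semidefinite. Since $\Omega$ has zero diagonal, $\operatorname{tr}G=\bar s\le\lambda$. Hence $X=I+G/\lambda$ has spectrum in $[1,2]$.

Apply $P$ to $\Omega C=\lambda C$ and substitute $C=\mathbf 1/M+PC$. This gives
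$$Ps=M\lambda\,X\,PC.\tag{5}$$
In particular, $v=PC$ is nonzero. Since $(X-I)(2I-X)$ is positive semidefinite,
$$3\langle v,Xv\rangle\ge\|Xv\|^2+2\|v\|^2\ge2\sqrt2\,\|v\|\,\|Xv\| .$$
By (5), the Pearson correlation is $\langle v,Xv\rangle/(\|v\|\|Xv\|)$, which proves the bound.

**Step 2: Two opposed blocs.** Let $M\ge4$ be even, and split the pool into halves $H$ and $B$. On $N$ items, $H$ is correct and all of $B$ give the same wrong label. For each member of a nonempty set $S\subsetneq B$, add one item on which only that member errs.

Then $ns=(NM/2+|S|)\mathbf 1+(M-2)\mathbf 1_S$, so $Ps$ is a positive multiple of $P\mathbf 1_S$. Put $g=(\mathbf 1_B-\mathbf 1_H)/\sqrt M$. As $N\to\infty$, we have $\Omega\to(\mathbf 1\mathbf 1^\top-Mgg^\top)/2$, so $\lambda\to M/2$ and $X\to I+gg^\top$. By (5), the direction of $PC$ tends to that of
$$\Big(I-\tfrac12gg^\top\Big)P\mathbf 1_S=P\mathbf 1_S-\frac{|S|}{2M}(\mathbf 1_B-\mathbf 1_H).\tag{6}$$

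Take $M=10$ and $|S|=4$. The components of $P\mathbf 1_S$ along $g$ and orthogonal to $g$ have squared lengths $8/5$ and $4/5$. The map in (6) halves the first component, so the correlation tends to
$$\frac{8/5}{\sqrt{(12/5)(6/5)}}=\frac{2\sqrt2}{3}.\qquad\square$$

### A.4. Proof of Theorem 4

**Roadmap.** Steps 1–5 prove sufficiency by showing that a unanimous half carries at least half of the voting weight. Step 6 proves necessity.

**Step 1: Reduction and normalisation.** Assume (1), and suppose that a strict majority, the *bloc*, is unanimous. Duplicating every annotator leaves $\hat s$ and $\hat C$ unchanged, so we may take $M$ even. Let $H$ consist of exactly $M/2$ bloc members, let $B$ be the rest, and fix $o\in H$. Write $\mathbb E$ for the uniform average over $B$.

It suffices to prove $\mathbb Ew_i\le w_o$. Indeed, $B$ contains a bloc member, so the bloc then strictly outweighs all other annotators together.

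Rescale $\Omega$ so that $\lambda=M$ and $r=MC$. This changes no voting weight. Put
$$t=2C(B)-1,\qquad \ell_i=\omega_{io},\qquad \sigma_i=\frac{s_i-s_o}{M}=\tfrac12\ell_i+\tfrac12\mathbb E_k(\omega_{ik}-\ell_k).$$
Then $r_o=1-t$ and $\mathbb Er_i=1+t$.

The inequality $\omega_{ik}\ge|\ell_i-\ell_k|$ gives both $\sigma_i\ge0$ and $\sigma_i\ge\ell_i-\mathbb E\ell_k$. Thus $o$ has minimum strength, so $\hat s_o=0$ and $\mathbb E\ell_k=2s_o/M\le2\lambda/M=2$. Consequently
$$\ell_i\le\sigma_i+2.\tag{7}$$
If $\hat C_o=0$, then $w_o=1$ and we are done. Assume $\hat C_o>0$. Then $C$ is not constant, and hence neither is $s$.

**Step 2: The other half is twice as central.** Let $x$ minimise $r$. Put
$$\rho=r_x,\qquad e_i=r_i-\rho,\qquad m=e_o>0,\qquad \Delta=\max_ie_i .$$
Then $\hat C_i=e_i/\Delta$, $\rho=1-t-m$, and $\bar e:=\mathbb Ee_i=2t+m$.

By the triangle inequality,
$$m=\sum_{k\in B}C_k(\ell_k-\omega_{xk})-C(H)\ell_x\le t\ell_x ,$$
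so $0<t<1$. Also $\rho\ge C(H)\ell_x=(1-t)\ell_x/2$. Combining these gives $(1-t)m\le2t(1-t-m)$, that is, $(1+t)m\le2t(1-t)$. Hence
$$m\le2t,\qquad 2m\le(1-t)\,\bar e.\tag{8}$$

**Step 3: Comparing the two rescaled scores.** The numbers $C_k-\rho/M$ are nonnegative and sum to $1-\rho=t+m$. Moreover,
$$e_i-m-\rho\sigma_i=\sum_{k=1}^M\Big(C_k-\frac\rho M\Big)(\omega_{ik}-\ell_k).$$
Since $|\omega_{ik}-\ell_k|\le\ell_i$, inequality (7) gives
$$|e_i-m-\rho\sigma_i|\le(t+m)(\sigma_i+2).$$
The two sides of this estimate, together with (8), yield
$$\sigma_i\ge e_i-2t-3m\ge e_i-2\bar e,\qquad (1-6t)\,\sigma_i\le e_i+2t+m\le\Delta+\bar e .$$

Put $a=\bar e/\Delta=\mathbb E\hat C_i$ and $\eta=\min\{1,\,3a+6t\}$. If $\eta<1$, then
$$\hat s_i=\frac{\sigma_i}{\max_j\sigma_j}\ge(\hat C_i-2a)_+\frac{1-6t}{1+a}\ge(\hat C_i-2a)_+(1-6t-a)\ge\hat C_i-\eta .$$
If $\eta=1$, the conclusion is trivial. In both cases,
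$$\hat s_i\ge(\hat C_i-\eta)_+.\tag{9}$$

**Step 4: The weight of the other half.** Put $\theta=\nu\gamma/2$. By (1), $e^{-\gamma}\le1-\theta$, so $0\le\theta<1$. We use the elementary bound
$$e^{-2v}\le1-v+v^2/7\qquad(0\le v\le1).\tag{10}$$
To verify it, note that the right side minus the left is concave on $[0,1]$, vanishes at $0$, and is positive at $1$ because $e^2>7$.

By (9), $w_i\le\Phi(\hat C_i)$, where
$$\Phi(u)=\exp\big(-2\theta u-(\gamma-2\theta)(u-\eta)_+\big).$$
Put $\theta'=\theta(1-\theta\eta/7)$. We have $\Phi(0)=1$, and (10) gives $\Phi(\eta)=e^{-2\theta\eta}\le1-\theta'\eta$. Convexity of the exponential and (10) give
$$\Phi(1)=e^{-2\theta\eta-\gamma(1-\eta)}\le\eta e^{-2\theta}+(1-\eta)e^{-\gamma}\le1-\theta+\eta\theta^2/7=1-\theta' .$$
The function $\Phi$ is convex on each of $[0,\eta]$ and $[\eta,1]$. Hence $\Phi(u)\le1-\theta'u$ throughout $[0,1]$, and
$$\mathbb Ew_i\le1-\theta'a .$$

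**Step 5: The weight of the unanimous half.** By (8), $w_o=e^{-2\theta m/\Delta}\ge e^{-v}$, where $v=\theta(1-t)a$. The inequality $\tanh(v/2)\le v/2$ rearranges to $1-e^{-v}\le v/(1+v/2)$. Therefore
$$1-w_o\le\frac{\theta a}{(1-t)^{-1}+\theta a/2}\le\frac{\theta a}{1+\theta\eta/6}\le\theta a\Big(1-\frac{\theta\eta}7\Big)=\theta'a .$$
The second inequality uses $(1-t)^{-1}\ge1+\theta t$ and $t+a/2\ge\eta/6$. The third uses $(1+z/6)(1-z/7)\ge1$ for $z\in[0,1]$. Thus $\mathbb Ew_i\le w_o$, which proves sufficiency.

**Step 6: Necessity.** Take the two-bloc pool of §A.3 with $|S|=1$. Then $\hat s=\mathbf 1_S$. By (6), as $N\to\infty$, the vector $\hat C$ tends to $1$ on $S$, to $0$ on $B\setminus S$, and to $1/M$ on $H$. The total weights of $B$ and $H$ tend respectively to
$$\frac M2-(1-e^{-\gamma})\qquad\text{and}\qquad\frac M2e^{-\nu\gamma/M}=\frac M2-\frac{\nu\gamma}2+O(1/M).$$
If (1) fails, choose $M$ large and then $N$ large. Then $B$ strictly outweighs $H$, and DGN-S mislabels a fraction $N/(N+1)>1-\delta$ of the items.

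For the adaptive rule, the limiting vector $D$ has variance $(1+o(1))/M$ as $M\to\infty$, so $\gamma=(1+o(1))\sqrt M$. The weight of $H$ is then $M/2-(1+o(1))\nu\sqrt M/2$, while that of $B$ exceeds $M/2-1$. So $B$ again wins whenever $\nu>0$.

It remains to make the perfect annotators a strict majority. Fix $M$ and $N$, replace each annotator by $L$ identical copies, and add one more perfect annotator. Up to scale, the new scores are the row sums and the Perron vector of $\Omega$ with one column multiplied by $1+1/L$. As $L\to\infty$, these converge to the original scores, because the Perron eigenvalue is simple. The original scores are not constant, so their min-max rescalings converge too, as does $\mathrm{std}(D)$. The coalition therefore still wins for large $L$. □
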